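# Converse error estimates and saturation for finite element discretizations of distributed elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ distance between the target $\overline u$ and the piecewise linear finite element state in $L^2$-regularized distributed control of the Poisson equation on Lipschitz polytopes in dimension $d\le3$. For the regularization parameter $\varrho=h^4$, Langer, Löscher, Steinbach and Yang bounded this distance by $c\,h^s\|\overline u\|_{H^s}$, $0\le s\le2$. We prove a converse for each individual target. The sum of the errors on a quasi-uniform mesh and on its uniform refinement (the second refinement for non-convex polyhedra) is equivalent to the $K$-functional of $\overline u$ between $L^2$ and $H^2\cap H^1_0$. On any quasi-uniform meshes of sizes $h_k\simeq2^{-k}$, nested or not, the convergence rate characterizes the regularity of the target, and only the zero target gives $o(h_k^2)$. Subsequences can converge faster. For nonzero targets of Sobolev regularity $s$, the limiting order is exactly $4$ if $s\le12/7$, and $s/(2s-3)$ if $12/7\le s\le2$. On locally refined meshes with $\varrho(x)\simeq h(x)^4$, the equivalence holds with a fixed number of refinements, and the best possible decay of the two-mesh error for $N$ elements and $d=2,3$ is $N^{-3/(2(d-1))}$. These results hold with and without mass lumping.

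**Keywords:** Elliptic optimal control problems, $L^2$ regularization, finite elements, lower error bounds, strong converse inequalities, saturation.

**MSC:** 49M25, 65N15, 65N30, 41A27, 41A40

## 1 Introduction

Given a target $\overline u\in L^2(\Omega)$ and a parameter $\varrho>0$, we seek the state $u_\varrho\in H^1_0(\Omega)$ and the control $z_\varrho\in L^2(\Omega)$ that minimize
$$
\frac12\|u_\varrho-\overline u\|^2+\frac\varrho2\|z_\varrho\|^2\qquad\text{subject to}\qquad-\Delta u_\varrho=z_\varrho\ \text{ in }\Omega. \tag{1.1}
$$
Throughout, $\Omega\subset\mathbb R^d$, $d=1,2,3$, is a bounded Lipschitz polytope, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$. In terms of the adjoint $p_\varrho=-\varrho z_\varrho\in H^1_0(\Omega)$, the minimizer is characterized by
$$
\varrho^{-1}p_\varrho-\Delta u_\varrho=0,\qquad-\Delta p_\varrho=u_\varrho-\overline u. \tag{1.2}
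$$

Langer, Löscher, Steinbach and Yang [8] discretize (1.2) by continuous piecewise linear elements on a quasi-uniform mesh of size $h$. Building on the regularization estimates of [16], they show for $\varrho=h^4$ that
$$
e_h(\overline u):=\|u_{\varrho h}-\overline u\|\le c\,h^s\|\overline u\|_{H^s(\Omega)},\qquad0\le s\le2, \tag{1.3}
$$
if the target satisfies the appropriate boundary condition. Their proof for $s>1$ uses a convex or smooth domain. The same choice of $\varrho$ makes diagonal preconditioners optimal. Mass lumping is analyzed in [9], solvers for a variable $\varrho(x)$ in [10], and an abstract version of the theory in [11].

We ask whether any target can do better than (1.3) predicts. Oscillating targets that change with $h$ show that (1.3) is sharp over the unit ball of $H^s$, but they say nothing about a given target. The converse and saturation results for Tikhonov regularization in [15] concern the undiscretized problem. For the discrete problem, the available lower bound is the best approximation error. It is at least $c\,h^2$ for non-affine functions in $H^{2+\delta}$, by Lin, Xie and Xu [12]; see [6] for oscillatory functions. Inverse and saturation theorems for best approximation hold when the meshes satisfy a mixing condition [3, 21], and for kernel approximation [20]. On nested meshes, however, best approximation characterizes smoothness only for $s<3/2$, see [17], and it does not saturate. Indeed, a target that is piecewise linear on the coarsest mesh has best approximation error zero on every level.

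We show that regularization with $\varrho\simeq h^4$ supplies exactly the information that best approximation misses. Let $W=H^2(\Omega)\cap H^1_0(\Omega)$, with the norm $|w|_2=\|\nabla^2w\|$, and define
$$
K(\overline u,t)=\inf_{w\in W}\big(\|\overline u-w\|+t^2|w|_2\big).
$$
Our main result, Theorem 1, states that under uniform refinement of a quasi-uniform mesh,
$$
c\,K(\overline u,h)\le e_h(\overline u)+e_{h/2}(\overline u)\le C\,K(\overline u,h)\qquad\text{for all }\overline u\in L^2(\Omega). \tag{1.4}
$$
For non-convex polyhedra in three dimensions, $h/2$ is replaced by $h/4$. A version for two unrelated meshes with a sufficiently large size ratio is also proved. In the terminology of Ditzian and Ivanov [5], (1.4) is a strong converse inequality. It gives inverse and saturation theorems for (1.3) in the whole range $0<s\le2$.

The second mesh in (1.4) cannot be omitted. Theorem 2 determines how small the error on a single quasi-uniform mesh can be. For nonzero targets of Sobolev regularity $s$, the limiting order is
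$$
\sigma(s)=4\quad\text{for }0\le s\le\tfrac{12}7,\qquad\sigma(s)=\frac s{2s-3}\quad\text{for }\tfrac{12}7\le s\le2. \tag{1.5}
$$
Thus more regular targets have less room for exceptionally small errors. To our knowledge, neither (1.4) nor (1.5) was known.

Section 2 introduces the discretization and proves the upper bound in (1.4). Section 3 contains the converse estimates, and Section 4 establishes (1.5). In Section 5 we treat variable regularization on locally refined meshes, as suggested in the outlook of [8]. Section 6 applies the results to the benchmarks of [8], and Section 7 lists open questions.

## 2 Direct error estimates

All meshes $\mathcal T$ are conforming, simplicial and shape regular. For $d=1$, this means that adjacent elements have comparable lengths. We put $h_{\mathcal T}|_\tau=h_\tau=|\tau|^{1/d}$. For a face $F$ or a vertex $a$, the numbers $h_F$ and $h_a$ denote the size of an adjacent element. The nodal basis function of $a$ is $\lambda_a$, and its support is $\omega_a$. Let $V_{\mathcal T}\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $Q_{\mathcal T}$ be the $L^2$ projection onto it. Uniform refinement divides each simplex into $2^d$ children through its edge midpoints. For $d=3$ we use the rule of [1], which preserves shape regularity on all levels.

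Unless stated otherwise, $\varrho$ is piecewise constant and satisfies
$$
\varrho\simeq h_{\mathcal T}^4. \tag{2.1}
$$
For a quasi-uniform mesh of size $h\le1$, we take $\varrho$ constant and use the subscript $h$ instead of $\mathcal T$. The constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, on shape regularity and on the constants in (2.1). Where relevant, they also depend on the quasi-uniformity constants and on $s$.

Let $\langle p,q\rangle_\tau$ be either $\int_\tau pq$ or its approximation by the vertex quadrature rule. In both cases, $\langle p,p\rangle_\tau\simeq\|p\|_{L^2(\tau)}^2$ and $\langle1,p\rangle_\tau=\int_\tau p$ for affine $p$. Put
$$
b_{\mathcal T}(p,q)=\sum_\tau\varrho|_\tau^{-1}\langle p,q\rangle_\tau.
$$
The discrete state and adjoint $u_{\mathcal T},p_{\mathcal T}\in V_{\mathcal T}$ solve
$$
b_{\mathcal T}(p_{\mathcal T},v)+(\nabla u_{\mathcal T},\nabla v)=0,\qquad(\nabla p_{\mathcal T},\nabla q)=(u_{\mathcal T}-\overline u,q)\qquad\text{for all }v,q\in V_{\mathcal T}. \tag{2.2}
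$$
For constant $\varrho$, exact integration gives the scheme of [8], and the vertex rule gives the mass-lumped scheme of [9].

We omit the subscript $\mathcal T$ when the mesh is clear. Define operators $A$, $P$ and $D=AP$ on $V_{\mathcal T}$ by
$$
(Av,q)=b(Pv,q)=(\nabla v,\nabla q)\qquad\text{for all }q\in V_{\mathcal T}.
$$
Then $(Dv,q)=b(Pv,Pq)$, so $D$ is symmetric and positive definite. Moreover, $u_{\mathcal T}=(I+D)^{-1}Q\overline u$, and the error $e_{\mathcal T}(\overline u)=\|u_{\mathcal T}-\overline u\|$ satisfies
$$
e_{\mathcal T}(\overline u)^2=\|\overline u-Q\overline u\|^2+\|(I+D)^{-1}DQ\overline u\|^2. \tag{2.3}
$$
In particular, $e_{\mathcal T}$ obeys the triangle inequality, and $\|f-Qf\|\le e_{\mathcal T}(f)\le\|f\|$ for all $f\in L^2(\Omega)$.

For a continuous piecewise linear $v$ and an interior face $F$, let $j_F(v)$ be the sum of the two outward normal derivatives of $v$ on $F$. Integration by parts gives
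$$
(\nabla v,\nabla q)=\sum_Fj_F(v)\int_Fq\qquad\text{for }q\in H^1_0(\Omega). \tag{2.4}
$$
We measure these jumps by
$$
J_{\mathcal T}(v)=\Big(\sum_Fh_F^{d+2}j_F(v)^2\Big)^{1/2}\lesssim\|h_{\mathcal T}\nabla v\|\lesssim\|v\|. \tag{2.5}
$$
The Scott–Zhang interpolant $\Pi$ of [18] is linear on $H^1(\Omega)$, maps $H^1_0(\Omega)$ into $V_{\mathcal T}$, and satisfies
$$
\|f-\Pi f\|+\|h_{\mathcal T}\nabla(f-\Pi f)\|+J_{\mathcal T}(\Pi f)\lesssim\|h_{\mathcal T}^r\nabla^rf\|,\qquad r=1,2. \tag{2.6}
$$
The bound for $J_{\mathcal T}$ follows from (2.5) if $r=1$, and from the trace inequality for $\nabla(f-\Pi f)$ if $r=2$. On quasi-uniform meshes, interpolation gives the right-hand side $h^r\|f\|_{H^r}$ for all $r\in[1,2]$.

Finally, let
$$
K_{\mathcal T}(f)=\inf_{w\in W}\big(\|f-w\|+\|h_{\mathcal T}^2\nabla^2w\|\big).
$$
On a quasi-uniform mesh, $K_{\mathcal T}(f)\simeq K(f,h)$. We also have $K(f,t)\le K(f,Lt)\le L^2K(f,t)$ for $L\ge1$, and $K(f,1)\simeq\|f\|$.

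Our first lemma uses a variant of the enriching operators known from interior penalty methods [2]. We give a construction that covers all Lipschitz polytopes.

**Lemma 1.** *For all $f\in L^2(\Omega)$,*
$$
K_{\mathcal T}(f)\simeq\|f-Qf\|+J_{\mathcal T}(Qf).
$$

*Proof.* For $w\in W$, we have $\|f-Qf\|\le\|f-\Pi w\|$. By (2.5), also $J(Qf)\lesssim J(\Pi w)+\|f-\Pi w\|$. With (2.6), this bounds the right-hand side by a multiple of $K_{\mathcal T}(f)$. For the other direction, it suffices to show $K_{\mathcal T}(v)\lesssim J(v)$ for $v\in V_{\mathcal T}$.

For each vertex $a$, put $j_a=\sum_{F\ni a}|j_F(v)|$. Since $\Omega$ is Lipschitz, the elements of $\omega_a$ are connected through interior faces containing $a$. Hence any two values of $\nabla v$ on $\omega_a$ differ by at most $j_a$. We choose an affine function $\ell_a$ as follows.

- If $a\in\Omega$, let $\ell_a$ agree with $v$ on any element of $\omega_a$.
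- If $a\in\partial\Omega$ and the boundary faces containing $a$ are coplanar, let $\ell_a$ agree with $v$ on an element that has one of these faces.
- Otherwise, let $\ell_a=0$. In this case two values of $\nabla v$ on $\omega_a$ are multiples of two non-parallel normals of $\Omega$. They differ by at most $j_a$, so $|\nabla v|\lesssim j_a$ on $\omega_a$.

In every case, $\ell_a$ vanishes on all boundary faces containing $a$, and $|v-\ell_a|\lesssim h_aj_a$ on $\omega_a$.

The sets $\{\lambda_a\ge1/(d+1)\}$ cover $\overline\Omega$, and $\lambda_a$ is Lipschitz continuous on $\overline\Omega$ with constant $\lesssim h_a^{-1}$. Take smooth cutoff functions for these sets at the scale $h_a$, and divide them by their sum. This gives a partition of unity $\chi_a\in C^\infty(\overline\Omega)$ with
$$
\operatorname{supp}\chi_a\subset\{\lambda_a>0\},\qquad|\nabla^i\chi_a|\lesssim h_a^{-i}\quad(i=0,1,2).
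$$
Let $w=\sum_a\chi_a\ell_a$. On a boundary face only its own vertices contribute, so $w\in W$. On an element $\tau$ we have $w-v=\sum_{a\in\tau}\chi_a(\ell_a-v)$ and $\nabla^2v=0$. Therefore
$$
\|w-v\|_{L^2(\tau)}+h_\tau^2\|\nabla^2w\|_{L^2(\tau)}\lesssim\sum_{a\in\tau}h_a^{1+d/2}j_a.
$$
Squaring and summing over $\tau$ completes the proof. ∎

A function $v\in V_H$ has no jumps across the new faces created inside the elements by refinement. After $m$ uniform refinements, its jump functional is thus equivalent to $2^{-3m/2}J_H(v)$. Applying Lemma 1 on these refinements gives, for a quasi-uniform mesh of size $H$,
$$
K(v,t)\simeq(t/H)^{3/2}J_H(v)\qquad\text{for }v\in V_H,\ 0<t\le H. \tag{2.7}
$$

Put $X^0=L^2(\Omega)$ and $X^2=W$. For $0<s<2$, let $X^s=(L^2(\Omega),W)_{s/2,2}$, with the norm
$$
\|f\|_{X^s}^2=\|f\|^2+\int_0^1t^{-2s}K(f,t)^2\,\frac{dt}t.
$$
This is the Sobolev scale that underlies (1.3).

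**Lemma 2.** *With equivalent norms, $X^s=[L^2(\Omega),H^1_0(\Omega)]_s$ for $0\le s\le1$, and $X^s=H^s(\Omega)\cap H^1_0(\Omega)$ for $1\le s\le2$.*

*Proof.* The space $W$ lies between $H^2_0(\Omega)$ and the domain of the Dirichlet Laplacian. For $s\le1$, interpolating $L^2(\Omega)$ with either of these spaces at the parameter $s/2$ gives $[L^2(\Omega),H^1_0(\Omega)]_s$. For the first space, this is the interpolation property of the scale $\widetilde H^r(\Omega)$ on Lipschitz domains [13, Appendix B]. For the second, it follows from the spectral theorem.

For $1<s<2$, interpolation gives $X^s\subset H^s(\Omega)\cap X^1$. Conversely, let $f\in H^1_0(\Omega)$ and $t\le1$. Lemma 1 and (2.6), on a quasi-uniform mesh of size $t$, give
$$
K(f,t)\lesssim\|f-\Pi f\|+J(\Pi f)\lesssim t\inf_{g\in H^2(\Omega)}\big(\|f-g\|_{H^1}+t\|g\|_{H^2}\big). \tag{2.8}
$$
Since $H^s=(H^1,H^2)_{s-1,2}$, integration in $t$ yields $\|f\|_{X^s}\lesssim\|f\|_{H^s}$. ∎

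**Lemma 3.** *For $v\in V_{\mathcal T}$ and $\overline u\in L^2(\Omega)$,*
$$
\|Dv\|\lesssim\|h_{\mathcal T}^{-2}Pv\|\lesssim J_{\mathcal T}(v), \tag{2.9}
$$
$$
e_{\mathcal T}(\overline u)\simeq\|\overline u-Q\overline u\|+\|DQ\overline u\|\lesssim K_{\mathcal T}(\overline u). \tag{2.10}
$$
*On a quasi-uniform mesh, we also have*
$$
h^2\|v\|\lesssim h^2\|A_hv\|\simeq h^{-2}\|P_hv\|\simeq(D_hv,v)^{1/2}\lesssim J_h(v). \tag{2.11}
$$

*Proof.* By (2.4) and scaling, $|(\nabla v,\nabla q)|\lesssim J(v)\|h_{\mathcal T}^{-2}q\|$ for $q\in V_{\mathcal T}$. Take $q=Pv$ and use $b(Pv,Pv)\simeq\|h_{\mathcal T}^{-2}Pv\|^2$. This gives the second bound in (2.9). The first follows from $(Dv,q)=(\nabla Pv,\nabla q)$ and local inverse inequalities.

By (2.5), $D$ is therefore uniformly bounded in $L^2(\Omega)$. Now (2.10) follows from (2.3), (2.9) and Lemma 1. For (2.11), test $(A_hv,q)=b_h(P_hv,q)$ with $q=A_hv$ and with $q=P_hv$. Then use $(D_hv,v)=b_h(P_hv,P_hv)$, (2.9) and Friedrichs' inequality. ∎

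In particular, (1.3) holds for $\overline u\in X^s$, with the $X^s$ norm, without any convexity assumption.

## 3 Converse error estimates

We will reverse the two inequalities in (2.9) for functions that belong to a coarser mesh. The second one is reversed by the interior node argument from adaptive finite element theory [14].

**Lemma 4.** *Let $\mathcal T'$ be the $m$-fold uniform refinement of a shape regular mesh $\mathcal T$, where $m\ge d-1$. Then, with a constant that also depends on $m$,*
$$
J_{\mathcal T}(v)\lesssim\|h_{\mathcal T}^{-2}P_{\mathcal T'}v\|\qquad\text{for all }v\in V_{\mathcal T}.
$$

*Proof.* Every interior face $F$ of $\mathcal T$ contains a node of $\mathcal T'$ in its relative interior. The basis function $\varphi_F\in V_{\mathcal T'}$ of this node vanishes on all other faces of $\mathcal T$. With $p=P_{\mathcal T'}v$, (2.4) gives
$$
h_F^{d-1}|j_F(v)|\simeq|(\nabla v,\nabla\varphi_F)|=|b_{\mathcal T'}(p,\varphi_F)|\lesssim h_F^{d/2-4}\|p\|_{L^2(\operatorname{supp}\varphi_F)}.
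$$
Multiply by $h_F^{2-d/2}$, square, and sum over $F$. ∎

To reverse the first inequality in (2.9), we show that the fine discrete Laplacian of a coarse function must oscillate at the scale of the mesh.

**Lemma 5.** *Let $\mathcal T_h$ be the uniform refinement of a quasi-uniform mesh $\mathcal T_{2h}$. Then*
$$
h^{-2}\|P_hv\|\lesssim\|D_hv\|\qquad\text{for all }v\in V_{2h}.
$$

*Proof.* Put $p=P_hv$. Let $a$ be a coarse vertex, with coarse patch $\omega_a$. This patch is star-shaped with respect to $a$ and contains a bounded number of fine elements. Hence
$$
\|p-p(a)\|_{L^2(\omega_a)}\lesssim h\|\nabla p\|_{L^2(\omega_a)}. \tag{3.1}
$$
If $a\in\partial\Omega$, then $p(a)=0$. If $a\in\Omega$, let $\lambda_a$ and $\lambda_a'$ be its coarse and fine basis functions, and set
$$
\psi_a=\lambda_a-2^{d-1}\lambda_a'\in V_h.
$$
On its support, $\lambda_a'(x)=\lambda_a(a+2(x-a))$. Face integrals thus scale by $2^{1-d}$ and volume integrals by $2^{-d}$. Consequently,
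$$
\int_F\psi_a=0\quad\text{for every coarse face }F,\qquad\int_\Omega\psi_a=\frac12\int_\Omega\lambda_a\simeq h^d.
$$
By (2.4), $b_h(p,\psi_a)=(\nabla v,\nabla\psi_a)=0$. Since $\varrho$ is constant, we obtain
$$
|p(a)|\int_\Omega\psi_a=\Big|\sum_{\tau\in\mathcal T_h}\langle p-p(a),\psi_a\rangle_\tau\Big|\lesssim h^{d/2}\|p-p(a)\|_{L^2(\omega_a)}.
$$
With (3.1), this shows that $\|p\|_{L^2(\omega_a)}\lesssim h\|\nabla p\|_{L^2(\omega_a)}$ for every coarse vertex. Summation gives
$$
\|p\|^2\lesssim h^2\|\nabla p\|^2=h^2(D_hv,p)\le h^2\|D_hv\|\,\|p\|.\qquad∎
$$

For unrelated meshes we use the shift theorem [4, 7]. It provides an exponent $\alpha\in(1/2,1]$, with $\alpha=1$ for convex $\Omega$, such that $\|Y\|_{H^{1+\alpha}}\lesssim\|\Delta Y\|_{H^{\alpha-1}}$ whenever $Y\in H^1_0(\Omega)$ and $\Delta Y\in H^{\alpha-1}(\Omega)$. If $\Delta Y\in L^2(\Omega)$, interpolation then gives
$$
\|Y\|_{H^{1+\alpha}}\lesssim\|\Delta Y\|^\alpha\|\nabla Y\|^{1-\alpha}. \tag{3.2}
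$$

**Lemma 6.** *On a quasi-uniform mesh, for all $L\ge1$ and $\overline u\in L^2(\Omega)$,*
$$
K(\overline u,h)\lesssim L^3e_h(\overline u)+L^{-1-\alpha}K(\overline u,Lh).
$$

*Proof.* Put $t=Lh$ and $\kappa=K(\overline u,t)$. Choose $w\in W$ with $\|\overline u-w\|+t^2|w|_2\le2\kappa$. Let $v=Q_h\overline u$, $w_h=\Pi w$ and $y=v-w_h=Q_h(\overline u-w_h)$. By (2.6),
$$
\|y\|\lesssim\kappa,\qquad J_h(w_h)\lesssim L^{-2}\kappa.
$$
We have $(D_hy,y)=(D_hv,y)-(D_hw_h,y)$, and Young's inequality gives
$$
(D_hy,y)\le2\|D_hv\|\,\|y\|+(D_hw_h,w_h).
$$
By (2.10) and (2.11), it follows that $t^4\|A_hy\|^2\lesssim L^4e_h(\overline u)\kappa+\kappa^2$. Thus $g=y+t^2A_hy$ satisfies
$$
\|g\|\lesssim L^4e_h(\overline u)+\kappa.
$$

Let $Y\in H^1_0(\Omega)$ solve $Y-t^2\Delta Y=g$. Then $t\|\nabla Y\|\le\|g\|$ and $t^2\|\Delta Y\|\le\|g\|$. By (3.2), $\|Y\|_{H^{1+\alpha}}\lesssim t^{-1-\alpha}\|g\|$. The function $y$ is the Galerkin approximation of $Y$. Céa's lemma, (2.6) and $h\le t$ give
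$$
\|\nabla(Y-y)\|\le t^{-1}\|Y-\Pi Y\|+\|\nabla(Y-\Pi Y)\|\lesssim h^\alpha\|Y\|_{H^{1+\alpha}}.
$$
Hence
$$
J_h(y)\lesssim J_h(\Pi Y)+h\|\nabla(y-\Pi Y)\|\lesssim L^{-1-\alpha}\|g\|.
$$
By Lemma 1, $K(\overline u,h)\lesssim e_h(\overline u)+J_h(y)+J_h(w_h)$, and the assertion follows. ∎

**Theorem 1.** *Put $m_*=1$ if $d\le2$ or $\Omega$ is convex, and $m_*=2$ otherwise. There is a constant $L_0\ge1$, depending only on $\Omega$, the mesh regularity constants and the constants in (2.1), with the following property. Let $\mathcal T_H$ and $\mathcal T_h$ be quasi-uniform meshes such that either*

*(a) $\mathcal T_h$ arises from $\mathcal T_H$ by at least $m_*$ uniform refinements, or*

*(b) $h\le H/L_0$.*

*Then, for every $\overline u\in L^2(\Omega)$,*
$$
(h/H)^{3/2}K(\overline u,H)\lesssim e_H(\overline u)+e_h(\overline u)\lesssim K(\overline u,H). \tag{3.3}
$$

*Proof.* The upper bound follows from (2.10). For the lower bound, we first show that
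$$
K(v,h)\lesssim e_h(v)\qquad\text{for all }v\in V_H. \tag{3.4}
$$

In case (a), $v\in V_{2h}$, so Lemma 5 and (2.10) give $h^{-2}\|P_hv\|\lesssim e_h(v)$. If $m_*\ge d-1$, apply Lemmas 4 and 1 to the mesh that is $m_*$ levels coarser than $\mathcal T_h$. This proves (3.4). In the remaining case $\Omega$ is convex. Let $Y\in W$ solve $-\Delta Y=A_hv$. Then $v$ is the Ritz projection of $Y$ onto $V_h$, and
$$
K(v,h)\simeq J_h(v)\lesssim J_h(\Pi Y)+h\|\nabla(v-\Pi Y)\|\lesssim h^2|Y|_2\lesssim h^2\|A_hv\|\simeq h^{-2}\|P_hv\|.
$$

In case (b), (2.7) gives $K(v,Lh)\lesssim L^{3/2}K(v,h)$ whenever $Lh\le H$. Lemma 6, applied to the target $v$, yields
$$
K(v,h)\le CL^3e_h(v)+CL^{1/2-\alpha}K(v,h).
$$
Since $\alpha>1/2$, we can fix $L=L_0$ so that the last coefficient is at most $1/2$. This again proves (3.4).

Now take $v=Q_H\overline u$. By (2.7) and (3.4),
$$
(h/H)^{3/2}J_H(v)\lesssim e_h(v)\le e_h(\overline u)+\|\overline u-v\|\le e_h(\overline u)+e_H(\overline u).
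$$
Lemma 1 gives $K(\overline u,H)\lesssim e_H(\overline u)+J_H(v)$, which completes the proof. ∎

**Corollary 1.** *Let $\mathcal T_k$, $k\ge0$, be quasi-uniform meshes of sizes $h_k\simeq2^{-k}$, nested or not. Write $e_k$ for the error on $\mathcal T_k$, and let $\overline u\in L^2(\Omega)$.*

*(i) For $0<s<2$, we have $e_k(\overline u)=O(h_k^s)$ if and only if $K(\overline u,t)=O(t^s)$. Moreover, with infinite values allowed,*
$$
\sum_{k\ge0}h_k^{-2s}e_k(\overline u)^2\simeq\|\overline u\|_{X^s}^2.
$$

*(ii) If $\overline u\in W$, then $\limsup_kh_k^{-2}e_k(\overline u)\simeq|\overline u|_2$. Otherwise this upper limit is infinite. In particular, $e_k(\overline u)=o(h_k^2)$ only for $\overline u=0$.*

*Proof.* Fix $m$ with $h_{k+m}\le h_k/L_0$ for all $k$. Theorem 1 gives $e_k(\overline u)+e_{k+m}(\overline u)\simeq K(\overline u,2^{-k})$, which implies (i).

The quotient $t^{-2}K(\overline u,t)$ is nondecreasing as $t\downarrow0$. If its limit $M$ is finite, there are $w_t\in W$ with $w_t\to\overline u$ in $L^2(\Omega)$ and $\limsup|w_t|_2\le M$. By weak compactness, $\overline u\in W$ and $|\overline u|_2\le M$. Conversely, $M\le|\overline u|_2$ for $\overline u\in W$. This proves (ii). ∎

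For targets with a definite order of smoothness, one mesh suffices.

**Corollary 2.** *Suppose that $c_1t^s\le K(\overline u,t)\le c_2t^s$ for $0<t\le1$, where $c_1>0$ and $0<s<1+\alpha$. Then $e_h(\overline u)\simeq h^s$ on every quasi-uniform mesh, with constants that also depend on $c_1$ and $c_2$. The range of $s$ always includes $(0,3/2]$.*

*Proof.* Since $K(\overline u,t)\le\|\overline u\|\lesssim K(\overline u,1)$, we have $K(\overline u,t)\lesssim c_2t^s$ for all $t>0$. Lemma 6 gives
$$
c_1h^s\lesssim L^3e_h(\overline u)+c_2L^{s-1-\alpha}h^s.
$$
A sufficiently large $L$ proves the lower bound. The upper bound is (2.10). ∎

On convex domains, we can also determine the two-mesh error for every $\varrho$.

**Corollary 3.** *Let $\Omega$ be convex and use exact integration in (2.2). Let $E(\varrho,h)$ be the sum of the errors on a quasi-uniform mesh $\mathcal T_h$ and on its uniform refinement, both computed with the same arbitrary constant $\varrho>0$. Then, uniformly in $\varrho$, $h$ and $\overline u\in L^2(\Omega)$,*
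$$
E(\varrho,h)\simeq\begin{cases}\|\overline u-Q_h\overline u\|+\varrho h^{-4}K(\overline u,h),&\varrho\le h^4,\\[2pt]\|u_\varrho-\overline u\|+K(\overline u,h),&\varrho\ge h^4.\end{cases}
$$

*Proof.* Here $D=\varrho A^2$. Let $\varrho\le h^4$. By (2.3), the error on either mesh is equivalent to $\|\overline u-Q\overline u\|+\varrho\|A^2Q\overline u\|$. Since the spaces are nested,
$$
E(\varrho,h)\simeq\|\overline u-Q_h\overline u\|+\varrho h^{-4}E(h^4,h),
$$
and Theorem 1 applies.

Let $\varrho\ge h^4$. By (2.3), $E(\varrho,h)\ge E(h^4,h)\gtrsim K(\overline u,h)$. It therefore suffices to prove, on either mesh,
$$
\|u_\varrho-u_{\varrho h}\|\lesssim K(\overline u,h). \tag{3.5}
$$
For a target $w\in W$, put $y=(I-i\sqrt\varrho\,\Delta)^{-1}w$, with the Dirichlet Laplacian, and $y_h=(I+i\sqrt\varrho A_h)^{-1}Q_hw$. The continuous and discrete states are $\operatorname{Re}y$ and $\operatorname{Re}y_h$. With the Ritz projection $R_h$,
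$$
(I+i\sqrt\varrho A_h)(y_h-R_hy)=Q_h(y-R_hy).
$$
Thus $\|y-y_h\|\le2\|y-R_hy\|\lesssim h^2\|\Delta y\|\le h^2\|\Delta w\|$. Both target-to-state maps are linear contractions in $L^2(\Omega)$. Writing $\overline u=(\overline u-w)+w$ now gives (3.5). ∎

In this setting, $\varrho\simeq h^4$ is the only scaling for which (1.4) holds. If $\varrho/h^4\to0$, the lower bound fails for nonzero targets in $V_h$. If $\varrho/h^4\to\infty$ as $h\to0$, take a normalized Dirichlet eigenfunction with eigenvalue $\lambda\simeq1+\varrho^{-1/2}$, which exists by Weyl's law. Then $\|u_\varrho-\overline u\|\simeq1$, whereas $K(\overline u,h)\lesssim h^2\lambda\to0$, so the upper bound fails.

## 4 Fastest convergence on single meshes

All meshes in this section are quasi-uniform. We begin by constructing targets whose error on one given mesh is unusually small.

**Lemma 7.** *The set $\mathcal W=\{w\in C^\infty(\overline\Omega):w=\Delta w=0\text{ on }\partial\Omega\}$ is dense in $X^s$ for $0\le s<2$. For every $w\in\mathcal W$ and every mesh $\mathcal T_h$, there is $v\in V_h$ with*
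$$
\|\nabla(w-v)\|\le C_wh,\qquad J_h(v)\le C_wh^2,\qquad e_h(v)\le C_wh^4. \tag{4.1}
$$

*Proof.* The space $W$ is dense in $X^s$. For $w_0\in W$, apply the construction in the proof of Lemma 1 to $\Pi w_0$. It gives $w\in W\cap C^\infty(\overline\Omega)$ with
$$
\|w_0-w\|+h^2|w_0-w|_2\lesssim h^2|w_0|_2.
$$
By interpolation, $w\to w_0$ in $X^s$ as $h\to0$.

Let $\Sigma$ be the set of points that lie on two non-coplanar boundary faces. If $x\in\Sigma$ and $\lambda_a(x)>0$, then $a$ lies on both faces, and so $\ell_a=0$. Hence $w$ vanishes near $\Sigma$. On each flat component of $\partial\Omega\setminus\Sigma$, the trace $g$ of $\Delta w$ therefore has compact support. In tangential and inward normal coordinates $(x',x_n)$, subtract from $w$ the function
$$
\tfrac12x_n^2\,\eta(x_n/\varepsilon)\,g(x'),
$$
where $\eta$ is a smooth cutoff function equal to one near zero. For small $\varepsilon$, these corrections produce an element of $\mathcal W$. Their $H^2$ norms are $O(\varepsilon^{1/2})$. This proves density.

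Now let $w\in\mathcal W$ and $z=-\Delta w\in W$, and let $z_h$ be the Ritz projection of $z$. Then $\|z-z_h\|\le C_wh$ and $\|A_hz_h\|\le\|\Delta z\|$. Define $v\in V_h$ by
$$
(\nabla v,\nabla q)=\sum_\tau\langle z_h,q\rangle_\tau\qquad\text{for all }q\in V_h.
$$
Then $P_hv=\varrho z_h$, and (2.10) gives $e_h(v)\simeq\varrho\|A_hz_h\|\le C_wh^4$. The quadrature is exact on $\tau$ when $q$ is constant there, so its total error is $\lesssim h\|z_h\|\,\|\nabla q\|$. Comparing $v$ with the Ritz projection of $w$ gives $\|\nabla(w-v)\|\le C_wh$. Finally,
$$
J_h(v)\lesssim J_h(\Pi w)+h\|\nabla(v-\Pi w)\|\le C_wh^2.\qquad∎
$$

For $w\ne0$ and small $h$, this target has error $O(h^4)$, although $K(v,h)\gtrsim h^2\|v\|$ by (2.11). Thus the second mesh in Theorem 1 is needed. The next theorem shows how far this effect can persist for a fixed target.

**Theorem 2.** *Let $\mathcal T_k$ be any sequence of quasi-uniform meshes with $h_k\to0$, and let $\sigma(s)$ be given by (1.5).*

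*(i) If $0\le s<2$ and $0\ne\overline u\in X^s$, then $h_k^{-\sigma(s)}e_k(\overline u)\to\infty$. If $0\ne\overline u\in X^2$, then $\liminf_kh_k^{-2}e_k(\overline u)>0$.*

*(ii) Let $0\le s<2$, and let $\gamma_k\to\infty$ be any positive sequence. Then the targets satisfying*
$$
\liminf_{k\to\infty}\frac{e_k(\overline u)}{\gamma_kh_k^{\sigma(s)}}=0
$$
*form a dense $G_\delta$ subset of $X^s$.*

*Proof.* (i) We first show that $h_k^{-4}e_k(\overline u)\to\infty$ for every nonzero $\overline u\in L^2(\Omega)$. Suppose that $e_k(\overline u)\le Ch_k^4$ along a subsequence, and let $u_k$ be the discrete states. By (2.11),
$$
h_k^4\|A_ku_k\|^2\simeq(D_ku_k,u_k)=(\overline u-u_k,u_k)\le Ch_k^4\|\overline u\|.
$$
Thus $A_ku_k$ and $\nabla u_k$ are bounded in $L^2(\Omega)$, and $u_k\rightharpoonup\overline u$ in $H^1_0(\Omega)$. For $\varphi\in C_c^\infty(\Omega)$, passing to the limit in $(\nabla u_k,\nabla\Pi\varphi)=(A_ku_k,\Pi\varphi)$ shows that $\Delta\overline u\in L^2(\Omega)$.

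On each element $\tau$, let $\beta_\tau$ be the affine image of a fixed smooth function with mean value one and compact support inside the reference simplex. Put
$$
\varphi_k=\sum_{\tau\in\mathcal T_k}\Big(\frac1{|\tau|}\int_\tau\Delta\overline u\Big)\beta_\tau.
$$
These functions are bounded in $L^2(\Omega)$ and have the same element means as $\Delta\overline u$. Hence $\varphi_k\rightharpoonup\Delta\overline u$. Moreover, $(u_k,\Delta\varphi_k)=0$ and $\|\Delta\varphi_k\|\lesssim h_k^{-2}\|\Delta\overline u\|$. Therefore
$$
\|\Delta\overline u\|^2=\lim_k(\Delta\overline u,\varphi_k)=\lim_k(\overline u-u_k,\Delta\varphi_k)=0.
$$
This forces $\overline u=0$ and proves (i) for $s\le12/7$.

For larger $s$, let $v=Q_h\overline u$ and $0<t\le h$. By (2.7) and (2.11), $K(v,t)\gtrsim h^{1/2}t^{3/2}\|v\|$. The triangle inequality gives
$$
h^{1/2}t^{3/2}\|\overline u\|\lesssim\|\overline u-Q_h\overline u\|+K(\overline u,t)\le e_h(\overline u)+K(\overline u,t). \tag{4.2}
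$$
Let $12/7<s<2$ and $\sigma=s/(2s-3)$. Fix $R>0$ and take $t=Rh^{1/(2s-3)}$, which is at most $h$ for small $h$. Then $h^{1/2}t^{3/2}=R^{3/2}h^\sigma$. Since $\overline u\in X^s$, we have $K(\overline u,t)=o(t^s)=o(h^\sigma)$. Hence
$$
\liminf_kh_k^{-\sigma}e_k(\overline u)\gtrsim R^{3/2}\|\overline u\|,
$$
and $R$ is arbitrary. For $s=2$, take $t=Rh$ with a small fixed $R$, and use $K(\overline u,t)\le R^2h^2|\overline u|_2$ in (4.2).

(ii) Write $\sigma=\sigma(s)$. The set in question is the intersection of the open sets
$$
G_n=\{f\in X^s:\ e_k(f)<\gamma_kh_k^\sigma/n\text{ for some }k\ge n\}.
$$
By Baire's theorem, it suffices to show that every $G_n$ is dense. We may assume $s\ge12/7$, because $X^{12/7}$ is continuously and densely embedded in $X^s$ for smaller $s$, and $\sigma(12/7)=4$.

Fix $w\in\mathcal W$ and $R\ge1$. The constants below may depend on $w$, but not on $R$ or $k$. Put $h=h_k$ and $\delta=Rh^{1/(2s-3)}$, with $k$ so large that $\delta\le h$. Let $v$ be as in Lemma 7. By (2.7), $K(v,t)\lesssim h^{1/2}t^{3/2}$ for $t\le h$. In particular, there is $f\in W$ with
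$$
\|v-f\|+\delta^2|f|_2\lesssim h^{1/2}\delta^{3/2}=R^{3/2}h^\sigma.
$$
Since $\sigma\le4$,
$$
e_k(f)\le e_k(v)+\|v-f\|\lesssim R^{3/2}h^\sigma. \tag{4.3}
$$

We estimate $K(w-f,t)$ in three ranges. For $t\le\delta$, we bound it by $t^2(|w|_2+|f|_2)$. For $\delta\le t\le h$, we use $t^2|w|_2+K(v,t)+\|v-f\|$. For $t\ge h$, we use $K(w-v,t)+\|v-f\|$ together with (2.8) and (4.1). This gives
$$
K(w-f,t)\lesssim\begin{cases}(h/\delta)^{1/2}t^2,&0<t\le\delta,\\ h^{1/2}t^{3/2},&\delta\le t\le h,\\ ht,&h\le t\le1.\end{cases}
$$
Since $3/2<s<2$, integration yields
$$
\|w-f\|_{X^s}^2\lesssim h\delta^{3-2s}+h^{4-2s}=R^{3-2s}+h^{4-2s}.
$$
Choose first $R$ and then $k$ large. Then $f$ is arbitrarily close to $w$, and $f\in G_n$ by (4.3). As $\mathcal W$ is dense, so is $G_n$. ∎

## 5 Variable regularization

We now allow arbitrary shape regular meshes, with piecewise constant regularization functions satisfying (2.1). No further condition on the grading is imposed.

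**Theorem 3.** *There is an integer $m_0$, depending only on $\Omega$ and on shape regularity, such that the $m_0$-fold uniform refinement $\mathcal T'$ of any mesh $\mathcal T$ satisfies*
$$
e_{\mathcal T}(\overline u)+e_{\mathcal T'}(\overline u)\simeq K_{\mathcal T}(\overline u)\qquad\text{for all }\overline u\in L^2(\Omega).
$$

*Proof.* The upper bound follows from (2.10). As in the last step of the proof of Theorem 1, the lower bound follows once we know that
$$
J_{\mathcal T}(v)\lesssim\|D_{\mathcal T'}v\|\qquad\text{for all }v\in V_{\mathcal T}. \tag{5.1}
$$
Let $\mathcal T'$ be the $m$-fold refinement, $m\ge2$, and put $p=P_{\mathcal T'}v$. Until $m$ is fixed, all constants are independent of $m$.

The fine nodes in a coarse element $\tau$ are the points with barycentric coordinates in $2^{-m}\mathbb Z$. Since $2^m\ge d+1$, each of them is within $d$ lattice steps of a fine node interior to $\tau$. The basis function $\varphi$ of such an interior node satisfies $b_{\mathcal T'}(p,\varphi)=(\nabla v,\nabla\varphi)=0$. This expression is a weighted integral or sum of values of $p$ with nonnegative weights, so $p$ has a zero in $\operatorname{supp}\varphi$.

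Thus every point of $\tau$ lies within distance $C2^{-m}h_\tau$ of a zero of $p$ in $\tau$. The connecting segment stays in $\tau$ and meets a bounded number of fine elements. Summing over the fine elements gives $\|p\|_{L^2(\tau)}\lesssim2^{-m}h_\tau\|\nabla p\|_{L^2(\tau)}$, and hence
$$
\|h_{\mathcal T}^{-2}p\|\lesssim2^{-m}\|h_{\mathcal T}^{-1}\nabla p\|. \tag{5.2}
$$

Next we use a weighted test function, as is customary on graded meshes. Let $\mu$ be continuous and piecewise linear on $\mathcal T$, with $\mu(a)=h_a$. Then $\mu\simeq h_{\mathcal T}$ and $|\nabla\mu|\lesssim1$. Let $q\in V_{\mathcal T'}$ be the nodal interpolant of $\mu^{-2}p$, so that $\|q\|\lesssim\|h_{\mathcal T}^{-2}p\|$.

On a fine element $\tau'$, let $\mu_0$ be a value of $\mu$. The nodal values of $q-\mu_0^{-2}p$ on $\tau'$ are bounded by $Ch_{\tau'}\mu_0^{-3}\|p\|_{L^\infty(\tau')}$. Therefore
$$
\|\nabla q-\mu_0^{-2}\nabla p\|_{L^2(\tau')}\lesssim\mu_0^{-3}\|p\|_{L^2(\tau')}.
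$$
Summing and using (5.2), we find
$$
(D_{\mathcal T'}v,q)=(\nabla p,\nabla q)\ge c\|h_{\mathcal T}^{-1}\nabla p\|^2-C\|h_{\mathcal T}^{-1}\nabla p\|\,\|h_{\mathcal T}^{-2}p\|\ge(c-C'2^{-m})\|h_{\mathcal T}^{-1}\nabla p\|^2.
$$
Fix $m=m_0\ge2$ with $C'2^{-m_0}\le c/2$. Another application of (5.2) gives $\|h_{\mathcal T}^{-2}p\|\lesssim\|D_{\mathcal T'}v\|$. Lemma 4 now proves (5.1). ∎

This limits what any choice of shape regular meshes can achieve for the two-mesh error.

**Corollary 4.** *Let $d\in\{2,3\}$ and $0\ne\overline u\in L^2(\Omega)$. For fixed constants in shape regularity and in (2.1), there is $c(\overline u)>0$ such that every mesh $\mathcal T$ with $N$ elements satisfies*
$$
e_{\mathcal T}(\overline u)+e_{\mathcal T'}(\overline u)\ge c(\overline u)\,N^{-3/(2(d-1))},
$$
*with $\mathcal T'$ as in Theorem 3. Every nonzero continuous piecewise linear target that vanishes on $\partial\Omega$ attains this rate on a suitable shape regular sequence of meshes.*

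*Proof.* Let $v=Q_{\mathcal T}\overline u$ and $\delta=(\varepsilon/N)^{1/(d-1)}$. Let $G\subset\Omega$ consist of the points whose line in the $x_1$ direction meets a face with $h_F<\delta$. Then $|G|\lesssim N\delta^{d-1}=\varepsilon$. We can therefore fix $\varepsilon$, depending on $\overline u$ but not on $\mathcal T$, so that
$$
\|\overline u\|_{L^1(\Omega\setminus G)}\ge\tfrac12\|\overline u\|_{L^1(\Omega)}.
$$

On almost every line in the $x_1$ direction, $v$ is piecewise linear and vanishes at both ends of each segment in $\Omega$. Its derivative jumps by at most $|j_F(v)|$ when the line crosses $F$. Hence $|v|\lesssim\sum_F|j_F(v)|$ on the line, where the sum runs over the interior faces crossed. Integration over $\Omega\setminus G$ and the Cauchy–Schwarz inequality give
$$
\|\overline u\|_{L^1(\Omega)}\lesssim\|\overline u-v\|+\sum_{h_F\ge\delta}h_F^{d-1}|j_F(v)|\lesssim\|\overline u-v\|+(N\delta^{d-4})^{1/2}J_{\mathcal T}(v).
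$$
Since $N\delta^{d-4}=C(\varepsilon)N^{3/(d-1)}$, Lemma 1 and Theorem 3 prove the lower bound.

For sharpness, let $\overline u\in V_{\mathcal T_0}$. We use Stevenson's results on newest vertex bisection [19]. After a suitable initial refinement of $\mathcal T_0$, repeated marking and conforming bisection produce uniformly shape regular meshes. The number of added elements is bounded by a constant times the total number of marked elements.

We mark all elements with $h_\tau>\delta$ that touch a face of $\mathcal T_0$, and repeat until none is left. In a bisection generation of element size $h$, only $O(h^{1-d})$ elements can be marked. Summing over the generations gives $N=O(\delta^{1-d})$. All jumps of $\overline u$ now lie on faces of size $O(\delta)$, and these faces have bounded total area. Hence
$$
K_{\mathcal T}(\overline u)\simeq J_{\mathcal T}(\overline u)=O(\delta^{3/2})=O(N^{-3/(2(d-1))}).\qquad∎
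$$

In terms of the average mesh size $N^{-1/d}$, the two-mesh error thus saturates at order $3$ for $d=2$ and at order $9/4$ for $d=3$. On quasi-uniform meshes it saturates at order $2$.

## 6 Benchmark problems

The experiments in [8] use four targets on $\Omega=(0,1)^3$. We can now determine the exact order for each of them on every sufficiently fine quasi-uniform mesh, with or without mass lumping.

**Target 1** is $\sin(\pi x_1)\sin(\pi x_2)\sin(\pi x_3)\in W$. By (2.10) and Theorem 2(i), $e_h\simeq h^2$.

**Target 2** is continuous, piecewise linear and zero on $\partial\Omega$. By (2.7), $K(\overline u,t)\simeq t^{3/2}$, so Corollary 2 gives $e_h\simeq h^{3/2}$. This remains true when the target belongs to $V_h$.

**Target 3** is the indicator function of $(1/4,3/4)^3$. Mollification at the scale $t$ gives $K(\overline u,t)\lesssim t^{1/2}$. For the lower bound, consider the segments of length $2t$ that cross a face of the inner cube perpendicularly. By scaling,
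$$
\inf_w\int_{-t}^t\big(|\mathbf 1_{(0,t)}-w|^2+t^4|w''|^2\big)\,dx=c\,t.
$$
Here $c>0$, because a step function is not affine. Integration over the face gives $K(\overline u,t)\gtrsim t^{1/2}$. By Corollary 2, $e_h\simeq h^{1/2}$.

**Target 4** is the constant $1$ plus Target 1. For the constant, a boundary cutoff gives $K(1,t)\lesssim t^{1/2}$. The same scaling argument, on segments normal to $\partial\Omega$ and with $w(0)=0$, gives the reverse bound. Target 1 contributes only $O(t^2)$ to $K$, so again $e_h\simeq h^{1/2}$.

Table 1 divides the errors reported in [8, Tables 2–5], without mass lumping, by these powers of $h$. It involves no new simulations. The quotients are nearly constant, in agreement with the two-sided estimates.

| $h$ | Target 1: $e_h/h^2$ | Target 2: $e_h/h^{3/2}$ | Target 3: $e_h/h^{1/2}$ | Target 4: $e_h/h^{1/2}$ |
|---|---|---|---|---|
| $2^{-6}$ | 0.550 | 1.897 | 0.654 | 1.849 |
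| $2^{-7}$ | 0.536 | 1.897 | 0.653 | 1.848 |
| $2^{-8}$ | 0.529 | 1.897 | 0.653 | 1.847 |
| $2^{-9}$ | 0.525 | 1.897 | 0.653 | 1.846 |

*Table 1: Errors from [8], divided by the exact orders.*

## 7 Conclusions and outlook

For $\varrho\simeq h^4$, the tracking errors on two suitable quasi-uniform meshes are together equivalent to a second-order measure of the smoothness of the target. Along a full sequence with $h_k\simeq2^{-k}$, no target converges faster than its regularity predicts, and no nonzero target converges faster than $h^2$. Improvements are confined to subsequences, where (1.5) is the exact limit. Local refinement with variable regularization raises the saturation order of the two-mesh error only to $3$ in two dimensions and to $9/4$ in three.

We do not know whether a single refinement suffices in Theorem 1 on non-convex polyhedra, or in Theorem 3 on graded meshes. Corollary 4 makes no claim about the error on one locally refined mesh alone. It would also be useful to find the counterpart of (1.4) for higher-order elements and for problems with control constraints.
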